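# The Price of the Low-Rank Bottleneck in Attention Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head can produce every attention matrix on $n$ tokens once its head size $r$ reaches $n-1$. We determine, up to absolute constants, how much is lost below this threshold. For every $r\le n-2$, the worst-case total variation error on the worst query is of order $1/n+\gamma^2$, where $\gamma=1-r/n$. Accuracy $\epsilon\ge 16/n$ therefore needs head size $n-\Theta(n\sqrt\epsilon)$. The error averaged over queries is smaller by an unbounded factor: for small $\gamma$ and $n-r\ge\sqrt{n\log n}$, it is of order $\gamma^2\log\log(1/\gamma)/\log(1/\gamma)$. For small heads, the fraction of attention that can always be placed correctly is of order $\sqrt{(r/n)\log(en/r)}$. The lower bounds allow arbitrarily large weights. The first two rest on an estimate for the small singular values of a random matrix that holds simultaneously for all sparse perturbations.

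## 1 Introduction

Each head of a Transformer (Vaswani et al., 2017) projects $n$ tokens to queries and keys of dimension $r$, the *head size*. A softmax turns their inner products into a stochastic matrix, the *context*. Bhojanapalli et al. (2020) showed that, on a given input of full column rank, a head of size $n$ can produce any context. They called the failure of smaller heads the *low-rank bottleneck*, and recommended a head size equal to the sequence length.

Their theorem concerns exact equality, so it does not say what a departure from the recommendation costs. Is a head of size $0.99n$ almost as good as one of size $n$? What can a head of size $0.01n$ still do?

The singular values of the logits do not answer these questions. A Hadamard matrix loses a fraction $\gamma=1-r/n$ of its squared norm under its best rank-$r$ approximation, which suggests an error of order at least $\gamma$. But a logit can be sent to $-\infty$ at the cost of only the attention weight it carried. A few enormous logits can thus lower the rank cheaply, and a lower bound must account for every way of using them.

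In this paper we find the worst-case error of a head as a function of its size. Our contributions are as follows.

- We show that the error on the worst query is of order $1/n+\gamma^2$ for all $r\le n-2$ (Theorem 1).
- We show that averaging over queries saves a factor of order $\log(1/\gamma)/\log\log(1/\gamma)$, and no more (Theorem 2). The optimal head uses most of its tokens as a lookup table for the rest.
- We show that a head of size $r\ge2$ can always place a fraction of order $\sqrt{(r/n)\log(en/r)}$ of its attention correctly, and that this is optimal (Theorem 3).

### 1.1 Related Works

Yang et al. (2018) identified the rank obstruction to exact representation by a softmax. Sparse targets need only small dimension (Likhosherstov et al., 2021; Sanford et al., 2023), and Zucchet et al. (2026) give the threshold $2k$ for uniform distributions on $k$ points. Counting sign patterns (Warren, 1968; Alon et al., 1985) shows that some dense targets force constant error when $r/n$ is a small constant. We know of no earlier matching bounds for $r$ near $n$, or for the rate at which the error tends to one.

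Conangla Planes (2026) bounds the KL error for a given target by spectral tails, and gives examples in which softmax saturation lowers the required rank. Raikova (2026) describes mixtures of size-one heads and bounds the error of a single head on a specific target. Sui et al. (2026) use our worst-query norm, but restrict the rank of the attention matrix rather than of the logits. Amsel et al. (2024) study head size when one set of weights must serve a whole input distribution.

Our problem is a robust form of matrix rigidity. Valiant (1977) showed that $(n-r)^2$ entries of a generic matrix must change for its rank to drop to $r$, provided the other entries stay exactly fixed. Spectral methods handle changes of bounded size (Lokam, 2001). Here both kinds of change occur together, and sets of low-rank plus sparse matrices need not even be closed (Tanner et al., 2019). Our singular value estimate is a uniform version of small-ball estimates of Szarek (1991) and Nguyen (2018). Like the latter, it passes through distances from rows to subspaces. We also use Maurey's rounding (Pisier, 1981), a fixed-point choice of weights in the spirit of Lewis (1978), and the table method of Lupanov (1956).

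## 2 Attention Heads and Analysis

Throughout, $n\ge3$ and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. The functions $\exp$ and $\log$ act entrywise.

### 2.1 Single-Head Attention

Let $X\in\mathbb R^{d\times n}$ have full column rank. A head with projections $V_k,V_q\in\mathbb R^{r\times d}$ produces $\mathrm{Softmax}(L)$, where
$$L=(V_kX)^T(V_qX)/\sqrt r$$
and the softmax acts on columns. Rows $a$ are keys and columns $b$ are queries. Since $X$ has a left inverse, $L$ ranges over all matrices of rank at most $r$.

A *context* is a positive column stochastic matrix $P$, with columns $P_b$. With $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, define
$$\varepsilon_{\max}(n,r)=\sup_P\ \inf_{\operatorname{rank}L\le r}\ \max_b\ \mathrm{TV}\big(P_b,\mathrm{Softmax}(L)_b\big).$$
Define $\varepsilon_{\rm avg}(n,r)$ in the same way, with $\frac1n\sum_b$ in place of $\max_b$. Total variation is exactly the largest error in the output of a query over scalar values in $[0,1]$.

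By continuity, allowing zeros in $P$ does not change either quantity. Both vanish for $r\ge n-1$, because we may subtract the first row of $\log P$ from every row. We call $1-\mathrm{TV}(p,q)=\sum_a\min(p_a,q_a)$ the *overlap* of $p$ and $q$. Normalizing $\exp(x)$ moves it by at most $\|p-\exp(x)\|_1$ in $\ell_1$, so
$$\mathrm{TV}(p,\mathrm{Softmax}(x))\le\|p-\exp(x)\|_1. \tag{1}$$

### 2.2 Error on the Worst Query

**Theorem 1 (Approximate Representation Theorem).** *Let $1\le r\le n-2$ and $\gamma=1-r/n$. Then*
$$\max\Big\{\frac1{10n},\ c\gamma^2\Big\}\ \le\ \varepsilon_{\max}(n,r)\ \le\ \frac8n+64\gamma^2 .$$

The error jumps to order $1/n$ at $r=n-2$, stays at that order down to $r=n-\sqrt n$, and then grows quadratically. The least head size with $\varepsilon_{\max}\le\epsilon$ is thus $n-1$ when $\epsilon<1/(10n)$, and $n-\Theta(n\sqrt\epsilon)$ when $16/n\le\epsilon\le1$.

The lower bounds start from the following reduction. For a matrix $\Delta$ we always write
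$$\xi_{ab}=\min(1,|\Delta_{ab}|).$$

**Lemma 1.** *Let the entries of $G$ lie in an interval of length one, and let $P=\mathrm{Softmax}(G)$. If $Q=\mathrm{Softmax}(L)$ with $\operatorname{rank}L\le r$, then some $\Delta$ satisfies $\operatorname{rank}(G+\Delta)\le r+1$ and*
$$\mathrm{TV}(P_b,Q_b)\ge\frac1{10n}\sum_a\xi_{ab}\quad\text{for all }b.$$

*Proof.* Take $\Delta=\log Q-\log P$. Then $G+\Delta-L$ has constant columns, so it has rank at most one. The inequality follows from $P_{ab}\ge1/(en)$ and $|e^x-1|\ge(1-1/e)\min(1,|x|)$. ∎

*Proof of Theorem 1.* **Upper bound.** Let $m=n-r$. We may assume $m\le n/8$, since otherwise the bound exceeds one. At least $n/2$ rows of $P$ have sum at most $2$. Form $m$ disjoint pairs of such rows. For each pair, at least $n/2$ columns give it total mass at most $8/n$. Call these columns light for the pair.

Take the pairs in turn. Assign to each pair $2m$ of its light columns, choosing among those assigned at most $8m^2/n$ times so far. There are only $2m^2$ assignments in all, so at most $n/4$ columns are excluded and at least $n/4\ge2m$ remain. In the end each column is assigned at most $1+8m^2/n$ times.

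Take $L_0$ arbitrarily close to $\log P$ with all minors nonzero. Replace each paired row of $L_0$ by the linear combination of the $n-2m$ unpaired rows that agrees with it outside its $2m$ assigned columns. Then subtract $t$ from its entries in the assigned columns, and call the result $L_t$.

The rows of $L_t$ lie in the span of the unpaired rows and $m$ indicator vectors, so $\operatorname{rank}L_t\le r$. As $t\to\infty$, $\exp(L_t)$ tends to $\exp(L_0)$ with the assigned entries set to zero. Letting $L_0\to\log P$ and using (1), the error of each column is at most $(8/n)(1+8m^2/n)$.

**Lower bound $1/(10n)$.** Apply Lemma 1 with $G=I$. If every column has error below $1/(10n)$, then every column of $\Delta$ has $\ell_1$ norm below one. Hence $I+\Delta$ is invertible, contradicting $r+1<n$.

**Lower bound $c\gamma^2$.** This is the main step, and is proved in Appendix B.4. ∎

### 2.3 Sparse Perturbations

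Write $s_1(A)\le\dots\le s_n(A)$ for the singular values of $A$ in *increasing* order. A *weight* is a positive probability vector $w\in\mathbb R^n$, and we set $A_w=\mathrm{Diag}(w)^{-1/2}A$. For uniform $w$ and a random matrix $G$, one expects $s_j(G_w)$ to be of order $j$. The next result limits how far an adversary who has seen $G$ can reduce this.

**Proposition 1.** *There is an absolute constant $c_0\in(0,1)$ such that, for every $n$, some $G\in[-\frac12,\frac12]^{n\times n}$ has the following property. For all positive integers $j\le n/2$ and $j\le k\le j^2/4$, every real matrix $S$ with at most $k$ nonzero entries, and every weight $w$,*
$$s_{2j}\big((G+S)_w\big)\ge\lambda(j,k)\,j,\qquad\text{where }\lambda(j,k)=c_0\,(k/n^2)^{8k/j^2}.$$

The hard context for Theorems 1 and 2 is $\mathrm{Softmax}(G)$, whose entries are all within a factor $e$ of $1/n$. Given a head that approximates it too well, we round the matrix $\Delta$ of Lemma 1 to a sparse $S$. We then show that many zero singular values of $G+\Delta$ remain too small after rounding.

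## 3 Average Error and Small Heads

### 3.1 Worst Query vs. Average Query

**Theorem 2.** *Let $1\le r\le n-\sqrt{n\log n}$, $\gamma=1-r/n$ and $\Lambda=3+\log(1/\gamma)$. Then*
$$\varepsilon_{\rm avg}(n,r)\asymp\gamma^2\,\frac{\log\Lambda}{\Lambda}.$$

Valiant's count suggests that a fraction $\gamma^2$ of the entries must be given up. Theorem 2 shows that a head can do better on average. Very negative logits act as the wires of a depth-two linear circuit, which is evaluated by a Schur complement. The circuit reconstructs a rounded $(n-r)\times(n-r)$ block of $\log P$ from a table. Each wire erases one attention weight, but a table lookup supplies about $\Lambda/\log\Lambda$ of them. The rounding error falls on only $n-r$ queries, and Theorem 1 shows that no construction achieves this saving on every query.

### 3.2 Small Heads

When $r\ll n$ the error is close to one, and the informative quantity is the overlap.

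**Theorem 3.** *For $2\le r\le n$,*
$$1-\varepsilon_{\max}(n,r)\ \asymp\ 1-\varepsilon_{\rm avg}(n,r)\ \asymp\ \sqrt{\frac rn\log\frac{en}r}.$$

Attending uniformly, or only to the heaviest keys, guarantees overlap of order $\sqrt{r/n}$. The extra logarithm comes from attending to windows that happen to contain unusually many relevant keys. Under the common rule $r=d/h$ for $h$ heads, once $d/h<n$ the guarantee for each head decays as $h^{-1/2}$, up to the logarithm. Theorems 2 and 3 are proved in Appendix B.

## 4 Conclusion

We determined the worst-case cost of the low-rank bottleneck. It is quadratic near the threshold, with a logarithmic saving on average, and the overlap retained by small heads follows a square-root law.

Like the exact representation theorem, these results concern one head on one input. Our constructions use diverging logits, and we have not optimized constants. It remains to find the average error when $n-r<\sqrt{n\log n}$, and to learn how large the logits must be for the quadratic rate to appear.

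## A Notation

| Symbol | Meaning |
|---|---|
| $n$, $r$ | sequence length, head size |
| $m$, $\gamma$, $\Lambda$ | $n-r$, $\ m/n$, $\ 3+\log(1/\gamma)$ |
| $s_i(A)$ | $i$-th smallest singular value |
| $A_w$ | $\mathrm{Diag}(w)^{-1/2}A$, for a weight $w$ |
| $A_R$ | the rows of $A$ in the set $R$ |
| $\lVert A\rVert$, $\lVert A\rVert_F$ | operator norm, Frobenius norm |
| $\xi_{ab}$ | $\min(1,\lvert\Delta_{ab}\rvert)$ |

## B Proofs

We use the following classical results.

**(T1) Bihomogeneous Bézout** (Morgan and Sommese, 1987). Consider $N$ equations of bidegree at most $(1,1)$ in $(s,z)\in\mathbb C^\ell\times\mathbb C^N$, together with $\ell$ affine equations in $z$. They have at most $\binom N\ell$ isolated solutions.

**(T2) Lelong's volume bounds** (see Chirka, 1989, Chapter 3). Let $Y$ be an irreducible complex affine variety of dimension $\ell$, and let $y\in Y$. The $2\ell$-dimensional volume of $Y\cap B(y,t)$ lies between $\pi^\ell t^{2\ell}/\ell!$ and $\deg Y$ times this number.

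**(T3) Cube slicing** (Ball, 1989). The orthogonal projection of a uniform point of a unit cube onto a $p$-dimensional subspace has density at most $2^{p/2}$.

**(T4)** (Vershynin, 2018, Theorem 4.4.5). An $n\times n$ matrix with independent centered entries in $[-\frac12,\frac12]$ has norm at most $K\sqrt n$ with probability at least $1/2$, for an absolute constant $K$.

**(T5)** (Warren, 1968). Any $M$ real quadratic polynomials in $v\le M$ variables have at most $(8eM/v)^v$ sign patterns without zeros.

**(T6)** (Joag-Dev and Proschan, 1983). The coordinates of a uniformly permuted vector are negatively associated. In particular, decreasing events on disjoint sets of coordinates occur together with probability at most the product of their probabilities.

### B.1 Proof of Proposition 1

By the Courant–Fischer theorem,
$$s_i(A_w)^2=\min_{\dim\mathcal U=i}\ \max_{0\ne u\in\mathcal U}\ \frac{\|u^TA\|^2}{\sum_aw_au_a^2}. \tag{2}$$
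The first lemma removes the weight.

**Lemma 2.** *If $s_{2j}(A_w)\le\tau$, there is a set $R$ of $j$ rows of $A$, each within distance $\tau/\sqrt j$ of the span of the rows outside $R$.*

*Proof.* By (2) there is $Y\in\mathbb R^{n\times2j}$, with rows $y_a$, such that $\sum_aw_ay_ay_a^T=I$ and $\|(Yz)^TA\|\le\tau\|z\|$ for all $z$. Choose $R$ of size $j$ to maximize the volume spanned by $\{y_a:a\in R\}$.

Fix $a\in R$. Let $F$ be the span of the other $j-1$ chosen vectors, and let $z$ be the component of $y_a$ orthogonal to $F$. By maximality,
$$\|z\|^2\ge\sum_{a'}w_{a'}\operatorname{dist}(y_{a'},F)^2=j+1.$$
The vector $u=Yz/\|z\|^2$ equals $1$ at $a$ and vanishes on the rest of $R$. It satisfies $\|u^TA\|\le\tau/\|z\|\le\tau/\sqrt j$. ∎

The second lemma discretizes perturbations of unbounded size.

**Lemma 3.** *Let $A(s)z=b(s)$ be an $N\times N$ linear system whose coefficients are affine in $s\in\mathbb R^k$, with $k\le N$. Where $A(s)$ is invertible, let $\phi(s)$ be a fixed subset of the coordinates of the solution. For $0<\delta\le1$, any set of values of $\phi$ of Euclidean norm at most $\rho$ contains a $\delta\rho$-net of size at most $(eN/k)^k(5/\delta)^{2k}$.*

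*Proof.* Extend $\phi$ to complex $s$. The Zariski closure $Y$ of its image is irreducible, of dimension $\ell\le k$. We may assume $\ell\ge1$.

At a point where the Jacobian has rank $\ell$, freeze $k-\ell$ coordinates of $s$ so that this rank is kept. The restricted map is dominant, so its fibers are finite and nonempty over a dense Zariski-open subset of $Y$. A generic affine subspace of codimension $\ell$ meets $Y$ in $\deg Y$ points, all in this subset. Each of them lifts to an isolated solution $(s,z)$ of $A(s)z=b(s)$ and $\ell$ affine equations in $z$. By (T1), $\deg Y\le\binom N\ell\le(eN/k)^k$.

Now take $\delta\rho$-separated points in the given set. The open balls of radius $\delta\rho/2$ around them are disjoint, and lie in the ball of radius $5\rho/2$ around any one of them. By (T2) there are at most $\deg Y\cdot(5/\delta)^{2\ell}$ such points. A maximal separated set is the required net. ∎

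*Proof of Proposition 1.* Draw the entries of $G$ independently and uniformly from $[-\frac12,\frac12]$. By (T4), with probability at least $1/2$ the matrix $G$ is invertible and $\|G\|\le K\sqrt n$. Fix $j,k$ and put $\lambda=\lambda(j,k)\le1$. We bound the probability that this event holds while $s_{2j}((G+S)_w)<\lambda j$ for some $S$ and $w$.

Let $\Omega$ be a set of $k$ positions containing the support of $S$. Since $\det(G+S)$ is a nonzero polynomial in the entries on $\Omega$, we may perturb $S$ on $\Omega$ so that $G+S$ is invertible. Lemma 2 gives a set $R$ of $j$ rows with
$$\|\Pi G_R^T+\Pi S_R^T\|_F\le\lambda j. \tag{3}$$
Here $\Pi$ is the rank-$j$ orthogonal projector onto the kernel of $B=(G+S)_{[n]\setminus R}$.

Fix $R$ and $\Omega$, and condition on the rows of $G$ outside $R$. The matrix $\phi(S)=[\,\Pi,\ \Pi S_R^T/\sqrt n\,]$ is the upper block of the solution of
$$\begin{pmatrix}I&B^T\\B&0\end{pmatrix}\begin{pmatrix}\phi\\Z\end{pmatrix}=\begin{pmatrix}[\,I,\ S_R^T/\sqrt n\,]\\0\end{pmatrix}.$$
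This system is affine in $S$, does not involve $G_R$, and is nonsingular exactly when $B$ has full row rank. It has $N=(2n-j)(n+j)\le3n^2$ unknowns.

By (3), $\|\Pi S_R^T\|_F\le j+\frac12\sqrt{jn}$, so $\|\phi(S)\|_F\le2\sqrt j$. Apply Lemma 3 to all values of $\phi$ of norm at most $\rho=2\sqrt j$, with
$$\delta=\frac{\lambda\sqrt{j/n}}{2(K+1)}.$$
The resulting net does not depend on $G_R$. The matrix in (3) equals $\phi(S)\,[\,G_R,\ \sqrt n\,I\,]^T$, and the second factor has norm at most $(K+1)\sqrt n$. Hence some net point $[\Pi',T']$ satisfies
$$\|\Pi'G_R^T+\sqrt n\,T'\|_F\le2\lambda j. \tag{4}$$

For a fixed net point, $\Pi'G_R^T$ is the orthogonal projection of a uniform point of a cube onto a subspace of dimension $j^2$. A ball of radius $2\lambda j$ in that subspace has volume at most $(2\lambda\sqrt{2\pi e})^{j^2}$. By (T3), the event (4) has probability at most $(12\lambda)^{j^2}$.

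Summing over $R$, $\Omega$ and the net, the failure probability is at most
$$\binom nj\binom{n^2}k\Big(\frac{3en^2}k\Big)^k\Big(\frac{100(K+1)^2n}{\lambda^2j}\Big)^k(12\lambda)^{j^2}\le\Big(\frac{Cn^2}k\Big)^{4k}(12\sqrt\lambda)^{j^2}\le(12C\sqrt{c_0})^{j^2}.$$
We used $j\le k\le j^2/4$, $n/j\le n^2/k$, and the definition of $\lambda$. For small $c_0$ the last expression is at most $e^{-j^2}$. Its sum over $j\ge4$ and $k\le j^2/4$ is below $1/2$, so a suitable $G$ exists. ∎

In Sections B.2 to B.4, $G$ denotes this matrix.

### B.2 Rounding

**Lemma 4.** *Suppose $\sum_{a,b}\xi_{ab}\le k/3$. For any matrices $A,B$ of compatible sizes, some $S$ with at most $k$ nonzero entries satisfies*
$$\|A(S-\Delta)B\|_F^2\le3\sum_{a,b}\xi_{ab}\,(A^TA)_{aa}\,(BB^T)_{bb}.$$

*Proof.* Independently set $S_{ab}=\Delta_{ab}/\xi_{ab}$ with probability $\xi_{ab}$, and $S_{ab}=0$ otherwise. The entries of $S-\Delta$ are centered and have variances at most $\xi_{ab}$. So the left side has expectation at most one third of the right side. By Markov's inequality, each of the two requirements fails with probability at most $1/3$. ∎

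**Lemma 5.** *Let $4j\le n$, $j\le k\le j^2/4$ and $\sum_{a,b}\xi_{ab}\le k/3$. Then for every weight $w$,*
$$\sqrt2\,s_{4j}\big((G+\Delta)_w\big)\ge\lambda(j,k)\,j-2\sqrt k.$$

*Proof.* Put $M=G+\Delta$. Choose a probability vector $v$ with $\sum_b\xi_{ab}\le kv_a/3$ for all $a$, and let $w'=(w+v)/2$. By (2), $s_{4j}(M_{w'})\le\sqrt2\,s_{4j}(M_w)$.

Let the columns of $U$ be orthonormal left singular vectors for the $4j$ smallest singular values of $M_{w'}$. Lemma 4 gives an $S$ with at most $k$ nonzero entries and
$$\|U^T(S-\Delta)_{w'}\|_F^2\le\sum_a\frac{kv_a}{w'_a}(UU^T)_{aa}\le8jk.$$
At most $2j$ singular values of $U^T(S-\Delta)_{w'}$ exceed $2\sqrt k$. So $\|u^T(S-\Delta)_{w'}\|\le2\sqrt k\|u\|$ on a $2j$-dimensional subspace of the range of $U$. It follows that
$$s_{2j}((G+S)_{w'})\le\sqrt2\,s_{4j}(M_w)+2\sqrt k,$$
and Proposition 1 finishes the proof. ∎

### B.3 Proof of Theorem 2

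**Lower bound.** Section 2.2 gives $\varepsilon_{\rm avg}\ge\varepsilon_{\max}/n\ge1/(10n^2)$, so we may assume $n$ is large. For a small absolute constant $\alpha$, put
$$j=\lfloor(m-1)/4\rfloor,\qquad\eta=\alpha\frac{\log\Lambda}{\Lambda},\qquad k=\lfloor\eta j^2\rfloor.$$
For large $n$ we have $j\le k\le j^2/4$ and $\log(n/j)\le\Lambda$. Since $x\log(n^2/x)$ increases for $x\le n^2/e$,
$$\frac{8k}{j^2}\log\frac{n^2}k\le8\eta\log\frac1\eta+16\eta\Lambda\le3+16\alpha\log\Lambda.$$
Thus $\lambda(j,k)\ge c_0e^{-3}\Lambda^{-16\alpha}$, whereas $2\sqrt k/j\le2\sqrt\alpha\,\Lambda^{-1/4}$. For small $\alpha$ the first quantity is strictly larger.

By Lemma 5, $\sum\xi_{ab}\le k/3$ then implies $\operatorname{rank}(G+\Delta)>n-4j\ge r+1$. Lemma 1 therefore gives
$$\varepsilon_{\rm avg}\ge\frac k{30n^2}\ge c\gamma^2\frac{\log\Lambda}\Lambda.$$

**Upper bound.** Since the error is at most one, we may assume $\gamma$ is below a small absolute constant. Put
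$$q=\lceil\Lambda\rceil,\qquad g=\Big\lfloor\frac{\log(1/(4\gamma))}{\log(q^2+2)}\Big\rfloor\asymp\frac\Lambda{\log\Lambda}.$$
Then $1\le g\le q\le m\le n/2$.

*Rounding a block.* Choose $m$ rows of $P$ with sums at most $2$. Then choose $m$ columns so that the resulting block has mass at most $2m^2/n$. Call an entry of the block heavy if it exceeds $q/n$. There are at most $2m^2/q$ heavy entries.

Round the other entries of the block up to multiples of $1/(qn)$. This gives a matrix $\tilde P$ with $\sum|\tilde P_{ab}-P_{ab}|\le m^2/(qn)$. Let $D$ be the corresponding block of $-\log\tilde P$. It is nonnegative, and its non-heavy entries lie in a set $\mathcal V$ of $q^2$ nonnegative numbers.

*The table.* Split the columns of $D$ into at most $2m/g$ groups of size at most $g$. Let the rows of $W$ be all vectors that are supported on one group and have entries in $\mathcal V\cup\{0,1\}$. There are at most $(2m/g)(q^2+2)^g\le n/(2g)$ of them, so $W$ has at most $n/2$ nonzero entries. Pad $W$ with zero rows to size $r\times m$.

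Each row of $D$ is a sum of one row of $W$ per group, plus a nonnegative multiple of a unit vector for each heavy entry. Unit vectors are also rows of $W$. Hence $D=UW$, where $U\in\mathbb R^{m\times r}$ is nonnegative and has at most $2m^2/g+2m^2/q\le4m^2/g$ nonzero entries.

*The logits.* Put the chosen rows and columns first. Order the remaining rows and the remaining columns by independent uniform permutations, and write
$$\log\tilde P=\begin{pmatrix}-D&B_1\\B_2&B_3\end{pmatrix}.$$
For large $t$ define the rank-$r$ matrix
$$L_t=\begin{pmatrix}(B_1-tU)(B_3-t^2I)^{-1}(B_2-tW)&B_1-tU\\B_2-tW&B_3-t^2I\end{pmatrix}.$$
Its upper left block tends to $-UW=-D$. So $\exp(L_t)$ tends to $\tilde P$ with three sets of entries erased: the support of $U$, the support of $W$, and the diagonal of $B_3$.

Each erased entry has expected mass at most $2/r\le4/n$. For the support of $U$ this holds because the chosen rows of $P$ have sum at most $2$. For the other two sets it holds because columns have sum one. By (1), some ordering gives a limiting average error of at most
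$$\frac1n\Big[\frac{m^2}{qn}+\frac4n\Big(\frac{4m^2}g+\frac{3n}2\Big)\Big]\le\frac{17\gamma^2}g+\frac6n.$$
Finally, $m\ge\sqrt{n\log n}$ gives $1/n\le\gamma^2/\log n\le C\gamma^2/\Lambda$. ∎

### B.4 The Quadratic Lower Bound in Theorem 1

If $m\le\sqrt n$ or $n$ is bounded, the bound $1/(10n)$ suffices. If $\gamma$ is bounded below and $n$ is large, Theorem 2 suffices. So assume that $m>\sqrt n$ and that $\gamma$ is below a small absolute constant. This also makes $n$ large. Put
$$j=\lfloor(m-1)/4\rfloor,\qquad k=\lfloor j^2/128\rfloor,\qquad\tau=\gamma^{1/4}j.$$
Then $\Lambda\le j\le k$ and $\log(n/j)\le\Lambda$. Suppose that $M=G+\Delta$ satisfies
$$\operatorname{rank}M\le r+1\le n-4j,\qquad\sum_a\xi_{ab}\le\frac k{3n}\quad\text{for every }b. \tag{5}$$
We derive a contradiction. Lemma 1 then gives $\varepsilon_{\max}\ge k/(30n^2)\ge c\gamma^2$.

**Step 1: $M$ has few small singular values.** For an integer $i$ with $\Lambda j\le i\le n/4$, let $k'=\max(k,i)$. Then $k'/i^2\le\Lambda^{-2}$ and $\log(n^2/k')\le C\Lambda$. Lemma 5, applied with $(i,k')$, gives for every weight $w$
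$$\sqrt2\,s_{4i}(M_w)\ge\big(c_0e^{-C/\Lambda}-2/\Lambda\big)\,i.$$
Since $\Lambda$ is large, $s_l(M_w)\ge c_0l/16$ whenever $5\Lambda j\le l\le n$. Therefore, for every $w$,
$$T(w):=\sum_{l=1}^n\frac1{s_l(M_w)+\tau}\le\frac{5\Lambda j}\tau+C\Lambda\le C\Lambda\gamma^{-1/4}. \tag{6}$$

**Step 2: choosing the weight and rounding.** Define
$$A=\big((M_wM_w^T)^{1/2}+\tau I\big)^{-1},\qquad B=\big((M_w^TM_w)^{1/2}+\tau I\big)^{-1}.$$
Both are positive definite with trace $T(w)$. The map
$$w\mapsto\Big(\frac1{2n}+\frac{A_{aa}}{2T(w)}\Big)_{a\in[n]}$$
is a continuous self-map of the set of weights with all entries at least $1/(2n)$. By Brouwer's theorem it has a fixed point. Fix this $w$, and note that $A_{aa}/w_a\le2T(w)$ for all $a$.

By Lemma 4 there is an $S$ with at most $k$ nonzero entries for which $Z=A^{1/2}(S-\Delta)_wB^{1/2}$ satisfies
$$\|Z\|_F^2\le3\sum_{a,b}\xi_{ab}\frac{A_{aa}}{w_a}B_{bb}\le\frac{2kT(w)^2}n\le C\Lambda^2\gamma^{1/2}j\le\frac j4.$$
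The second inequality uses the bound on *every* column in (5), and the third uses (6). At most $j$ singular values of $Z$ exceed $1/2$. So $Z=Z_1+Z_2$ with $\operatorname{rank}Z_1\le j$ and $\|Z_2\|\le1/2$.

**Step 3: the zero singular values stay small.** Let $M'=M_w+A^{-1/2}Z_2B^{-1/2}$, and set
$$H=\begin{pmatrix}0&M_w\\M_w^T&0\end{pmatrix},\qquad H'=\begin{pmatrix}0&M'\\M'^T&0\end{pmatrix}.$$
With $|H|=(H^2)^{1/2}$, we have $|H|+\tau I=\mathrm{Diag}(A^{-1},B^{-1})$. Hence
$$H'\preceq H+\tfrac12(|H|+\tau I).$$
The eigenvalues of $H$ are $\pm s_l(M_w)$, so by (5) at least $n+4j$ of them are nonpositive. On the span of their eigenvectors, $x^TH'x\le\frac\tau2\|x\|^2$. Thus $H'$ has at least $n+4j$ eigenvalues that are at most $\tau/2$, which means $s_{4j}(M')\le\tau/2$.

The matrix $(G+S)_w$ differs from $M'$ by a matrix of rank at most $j$, so
$$s_{2j}\big((G+S)_w\big)\le\tfrac12\gamma^{1/4}j.$$
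Proposition 1 bounds the same quantity below by $c_0(k/n^2)^{1/16}j\ge c\gamma^{1/8}j$. For small $\gamma$ this is a contradiction. ∎

### B.5 Proof of Theorem 3

Since $\varepsilon_{\rm avg}\le\varepsilon_{\max}$, it suffices to bound the average overlap from above and the smallest overlap from below.

**Upper bound on the overlap.** Let $\theta=\sqrt{(r/n)\log(en/r)}$. We may assume that $r/n$ is small, and hence that $n$ is large. For each matrix of rank at most $r+1$ with no zero entry, record the set of positions of its positive entries. Let $\mathcal H$ be the family of these sets. By (T5) with $v=2n(r+1)$, we have $|\mathcal H|\le\exp(C\theta^2n^2)$.

Include each position in a set $E\subseteq[n]^2$ independently with probability $\theta$. Then $\mathbb E\,2^{|E\cap H|}\le e^{\theta|H|}$. By Markov's inequality and a union bound, with probability at least $1/2$,
$$|E\cap H|\le2\theta|H|+C\theta^2n^2\quad\text{for all }H\in\mathcal H.$$
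Also $\theta n\ge\sqrt n$, so by Chernoff's bound every column of $E$ has at least $\theta n/2$ elements with probability tending to one. Fix an $E$ with both properties, and let $P_b$ be uniform on column $b$ of $E$.

Let $Q=\mathrm{Softmax}(L)$ with $\operatorname{rank}L\le r$. For $x>0$ the matrix $(\log Q_{ab}-\log x)$ has rank at most $r+1$. So $H_x=\{(a,b):Q_{ab}>x\}$ lies in $\mathcal H$ for all but finitely many $x$. Since $\int_0^\infty|H_x|\,dx=n$,
$$\sum_{a,b}\min(P_{ab},Q_{ab})\le\int_0^{2/(\theta n)}|E\cap H_x|\,dx\le C\theta n.$$

**Lower bound on the overlap.** Let $t=\lfloor(r+3)/5\rfloor\asymp r$ and $\nu=n/t$. Place the keys at positions $1,\dots,n$, in an order chosen below. Cut the positions into $t$ intervals, each of length at least $\lfloor\nu\rfloor$.

Consider the span of the polynomials of degree at most $2t$ and the functions that are quadratic on each interval. It has dimension at most $5t-2\le r+1$ and contains the constants. A logit matrix with columns in this space therefore has rank at most $r$ after shifting each column. So each query can independently approach any of the following distributions.

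1. The uniform distribution.
2. Any distribution supported on at most $t$ positions $x_i$. As in Gale (1963), interpolate its logarithm and subtract a large multiple of $\prod_i(x-x_i)^2$.
3. Given one window of $\omega$ consecutive positions in each interval, a distribution with mass at least $1/(9t\omega)$ on each of these positions. Use the logit $-(x-x_i)^2/\omega^2$ on interval $i$, where $x_i$ lies in its window. The unnormalized weights are at least $1/e$ on the window and sum to at most $3\omega$ on the interval.

Option 2, applied to the $t$ heaviest keys, gives overlap equal to their mass, which is at least $1/\nu$. We may thus assume $\nu$ is large. Put $\ell=\log\nu$ and redefine $\theta=\sqrt{\ell/\nu}$, which has the same order as before. Note that $t\ell=\theta^2n$.

Fix a column $p$. If its $t$ heaviest keys have mass at least $\theta$, use option 2. If the keys with $p_a<1/(\theta n)$ have mass at least $1/4$, option 1 gives overlap at least $\theta/4$.

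Otherwise, all but the $t$ heaviest keys have $p_a<\theta/t=\ell/(\theta n)$. So the keys with $1\le\theta np_a<\ell$ have mass at least $1/2$. For some $u\in\{1,2,4,\dots\}$ with $u\le\ell$, the set
$$F=\{a:u\le\theta np_a<2u\}$$
then has mass at least $1/(4u)$, and hence $|F|\ge\theta n/(8u^2)$. Put
$$\omega=\Big\lceil\frac\ell{\theta u}\Big\rceil,\qquad f=\Big\lceil\frac\ell{50u}\Big\rceil.$$
Call a window of length $\omega$ good if it contains at least $f$ keys of $F$. We have $t\omega\le2\theta n/u$. So if at least half of the intervals contain a good window, option 3 gives overlap at least
$$\frac t2\cdot f\cdot\frac u{18\theta n}\ge\frac\theta{1800}.$$

It remains to find one order that achieves this for all such columns. Choose the order uniformly at random, and reveal a window one position at a time. Until $f$ keys of $F$ have appeared, the next key lies in $F$ with probability at least $(|F|-f)/n\ge\beta:=\theta/(16u^2)$. We have $\ell/(16u^3)\le\omega\beta\le\ell/8$ and $f\le2\ell/u$. So the window is good with probability at least
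$$\binom\omega f\beta^f(1-\beta)^\omega\ge(32u^2)^{-f}e^{-\ell/4}\ge\nu^{-1/3}.$$
The last step uses $f\log(32u^2)\le0.07\ell+\log(32\ell^2)$.

Each interval contains at least $\nu^{0.49}$ disjoint windows. By (T6), the probability that half of the intervals contain no good window is at most
$$2^t\exp(-t\nu^{0.15}/2)<\frac1{t\nu}=\frac1n.$$
A union bound over the $n$ columns gives the required order. ∎
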